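# Cover-based bounds on the numerical rank of Gaussian kernels: a counterexample and a short proof of the corrected bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral methods for data analysis rely on the Gaussian kernel having few significant eigenvalues. The main theorem of Bermanis, Wolf and Averbuch (2014) bounds their number, at relative precision $\delta$, by a quantity $\mathrm r$ that is computed from box-covers of the data in $\mathbb R^m$. That theorem cannot be proved as stated, because it is false. Three collinear points violate it for every kernel width, every $0<\delta<1$ and every $m$.

We prove that the bound holds, under the original hypotheses, once $\mathrm r$ is multiplied by an explicit factor that depends only on $m$ and $\delta$. This factor is asymptotically optimal as $\delta\to0$, including its leading constant. The proof uses Bessel's inequality and the exponential series, and it treats kernel matrices and integral operators together. For covers by long and thin boxes, we recover the original bound up to a factor $1+o(1)$.

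*Keywords:* Numerical rank, Gaussian kernel, Box-cover, Feature map

## 1. Introduction

Kernel methods such as Diffusion Maps [6] describe a dataset by the leading eigenvectors of an affinity matrix. The number of eigenvectors worth keeping is the numerical rank of the matrix, so it is useful to estimate this rank from the geometry of the data.

Bermanis, Wolf and Averbuch [5] proposed such an estimate for Gaussian affinities. They cover the data by boxes, apply a single-box bound quoted from [4] to each box, and add the results by a subadditivity lemma. A spectral convergence argument then carries the estimate from finite datasets to manifolds.

We show that this estimate is false, as are the quoted single-box bound and the subadditivity lemma. We are not aware of an earlier record of these failures. Since no proof of the theorem at its stated strength exists, we give a short proof of a corrected theorem. Its hypotheses are unchanged, and its conclusion is weaker by a factor that we show to be unavoidable. The proof uses no result from [4,5], and it needs neither subadditivity nor spectral convergence.

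Most of our tools are known. Truncated Taylor features of the Gaussian appear in [7,9], and expansions about several centers underlie the improved fast Gauss transform [12]. In [1], the truncation bounds the eigenvalues of the kernel of a dataset in a ball. The closest works are those of Steinwart and Fischer [11] and of Janz, Akhavan and Tsybakov [8]. The first reduces entropy bounds for Gaussian kernels to a cover by balls. The second bounds the effective dimension by the rank of an approximation plus the scaled trace of its remainder, and finds the sharp order on a fixed cube. These works use absolute thresholds, whereas the numerical rank uses a threshold relative to the largest eigenvalue. The step we add is to bound the remainder by the affinities to the centers of the cover. The largest eigenvalue then cancels, and the bound is linear in the size of the cover for every sampling measure.

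Section 2 recalls the claim of [5] and disproves it. Section 3 proves the corrected theorem and its optimality. Section 4 gives further examples and a regime in which the original bound holds asymptotically.

## 2. Problem setup

Fix $\varepsilon>0$ and $0<\delta<1$, and put

$$g_\varepsilon(x,y)=e^{-\|x-y\|^2/\varepsilon},\qquad L=\ln(1/\delta),\qquad \kappa=\frac2\pi\sqrt{L/\varepsilon}.$$

We exclude $\delta=0$, where $\kappa$ is infinite. Let $\mathcal X\subset\mathbb R^m$ be a nonempty compact set with a Borel probability measure $\mu$. Its Gaussian kernel is the compact positive semidefinite operator

$$G_\varepsilon^{\mathcal X}f(x)=\int_{\mathcal X}g_\varepsilon(x,y)f(y)\,d\mu(y)\tag{2.1}$$

on $L^2(\mu)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, listed with multiplicity. Note that $\lambda_1>0$.

**Definition 2.1.** The *numerical rank* at precision $\delta$ is $\rho_\delta(G_\varepsilon^{\mathcal X})=\#\{j:\lambda_j\ge\delta\lambda_1\}$.

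This includes both settings of [5]. For a finite dataset $M$ with the uniform measure, (2.1) is a positive multiple of the matrix $(g_\varepsilon(x,y))_{x,y\in M}$, and we use $G_\varepsilon^M$ to denote that matrix. For a compact manifold $\mathcal M$, the operator in [5] acts on $C(\mathcal M)$. The two versions of the operator are the two compositions of the natural map $C(\mathcal M)\to L^2(\mu)$ with the integral map $L^2(\mu)\to C(\mathcal M)$. Hence, they have the same nonzero eigenvalues and multiplicities.

### 2.1. The original cover-based bound

**Definition 2.2** ([5]). Let $\ell\ge1/\kappa$ and $1\le d\le m$. An *$(\ell,d)$-box* is a rectangular box in $\mathbb R^m$, in any orientation, with $d$ *long* sides of length $\ell$ and $m-d$ *short* sides of lengths less than $1/\kappa$. An *$(\ell,d)$-cover* of $\mathcal X$ is a finite family $C$ of such boxes whose union contains $\mathcal X$. Set

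$$h(\ell,d)=(\lfloor\kappa\ell\rfloor+1)^d,\qquad \mathrm r(\mathcal X)=\min\ \#(C)\,h(\ell,d),$$

where the minimum is over all $\ell$, $d$ and all $(\ell,d)$-covers $C$ of $\mathcal X$.

Since $h\ge2$, we always have $\mathrm r(\mathcal X)\ge2$. The change of variables $x\mapsto x/\sqrt\varepsilon$ replaces $\varepsilon$ by $1$ and preserves $\rho_\delta$, $\kappa\ell$ and $\mathrm r$.

Theorem 3.2, Corollary 3.3 and Theorem 3.5 of [5] assert, for a finite subset $M$ of a compact manifold $\mathcal M$, that

$$\rho_\delta(G_\varepsilon^M)\le\mathrm r(M),\qquad \rho_\delta(G_\varepsilon^M)\le\mathrm r(\mathcal M),\qquad \rho_\delta(G_\varepsilon^{\mathcal M})\le\mathrm r(\mathcal M).\tag{2.2}$$

Proposition 2.1 contradicts the first two assertions. It also contradicts the third when $\mu$ is uniform on $M$. Measures with smooth densities are treated in Section 4.1.

**Proposition 2.1.** *Let $\varepsilon>0$, $0<\delta<1$ and $m\ge1$ be arbitrary. Let $b\in\mathbb R^m$ satisfy $\|b\|^2=2\varepsilon/L$, let $M=\{-b,0,b\}$, and let $\mathcal M$ be the segment from $-b$ to $b$. Then*

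$$\mathrm r(M)=\mathrm r(\mathcal M)=2\qquad\text{and}\qquad\rho_\delta(G_\varepsilon^M)=3.$$

**Proof.** We have $2\|b\|\kappa=4\sqrt2/\pi<1.9$. Thus, a single $(1.9/\kappa,1)$-box covers $\mathcal M$, and this box has $h=2$.

With $a=e^{-2/L}$, the kernel is

$$G_\varepsilon^M=\begin{pmatrix}1&a&a^4\\a&1&a\\a^4&a&1\end{pmatrix}.$$

Its eigenvalues are at most its largest row sum, which is $1+2a\le(1+a)^2$. The vector $(1,0,-1)$ has the eigenvalue $1-a^4\ge(1-a)^2$. On the orthogonal complement of this vector, the matrix is

$$\begin{pmatrix}1+a^4&\sqrt2a\\ \sqrt2a&1\end{pmatrix},$$

which has positive trace and determinant $(1-a)^2(1+a)^2$. Therefore, the other two eigenvalues are also at least $(1-a)^2$. Finally,

$$\ln\frac{\lambda_1}{\lambda_3}\le2\ln\frac{1+a}{1-a}=4\sum_{k\ge0}\frac{a^{2k+1}}{2k+1}\le\frac{4a}{1-a^2}=\frac{2}{\sinh(2/L)}<L,$$

so $\lambda_3>\delta\lambda_1$. □

## 3. Corrected cover-based bounds

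Denote the tail of the exponential series by $E_p(t)=\sum_{k>p}t^k/k!$. Theorem 3.1 is the main result.

**Theorem 3.1.** *Let $p$ be the least nonnegative integer such that $E_p\big(9\pi^2m/(8L)\big)\le\delta$, and let*

$$K(m,\delta)=\frac12\left[\binom{m+p}{m}+1\right].$$

*Then, for every $\varepsilon>0$, every nonempty compact $\mathcal X\subset\mathbb R^m$ and every Borel probability measure on $\mathcal X$,*

$$\rho_\delta(G_\varepsilon^{\mathcal X})\le K(m,\delta)\,\mathrm r(\mathcal X).$$

Since $\mathrm r(M)\le\mathrm r(\mathcal M)$ for $M\subset\mathcal M$, all three assertions in (2.2) become true when their right sides are multiplied by $K(m,\delta)$. Theorem 3.2 shows that no asymptotically smaller factor suffices.

**Theorem 3.2.** *Let $K^*(m,\delta)$ be the supremum of $\rho_\delta(G_\varepsilon^M)/\mathrm r(M)$ over all nonempty finite $M\subset\mathbb R^m$. For fixed $m$, as $\delta\to0$,*

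$$K^*(m,\delta)\sim K(m,\delta)\sim\frac1{2\,m!}\left(\frac{L}{2\ln L}\right)^m.$$

Theorem 3.1 is proved in Section 3.1, and Theorem 3.2 in Section 3.2. In all the remaining proofs we rescale to $\varepsilon=1$ and write $g=g_1$.

### 3.1. Counting the significant eigenvalues

A *feature map* is a map $\Phi$ from $\mathbb R^m$ to a real Hilbert space $H$ such that $\langle\Phi(x),\Phi(y)\rangle=g(x,y)$. This identity implies that $\Phi$ is continuous and that its values are unit vectors. Lemma 3.3 turns an approximation of $\Phi$ into a bound on the numerical rank. It adapts the rank-plus-trace argument (see, e.g., [8, Theorem 1]) to a relative threshold.

**Lemma 3.3.** *Let $\Phi$ be a feature map, let $V\subset H$ be a finite-dimensional subspace, let $c_1,\dots,c_N\in\mathbb R^m$ and let $\tau\ge0$. Suppose that for every $x\in\mathcal X$ there is an index $j$ with*

$$\operatorname{dist}(\Phi(x),V)^2\le\tau\,g(x,c_j)^2.$$

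*Then $\rho_\delta(G_1^{\mathcal X})\le\dim V+N\tau/\delta$.*

**Proof.** Write $\rho=\rho_\delta(G_1^{\mathcal X})$, and define $S:H\to L^2(\mu)$ by $Sv(x)=\langle v,\Phi(x)\rangle$. Then $SS^*=G_1^{\mathcal X}$. Hence $\|S\|^2=\lambda_1$, and $S^*S$ has the same nonzero eigenvalues as $G_1^{\mathcal X}$, with multiplicities. The first $\rho$ eigenvectors of $S^*S$ span a subspace $W$ on which $\|Sw\|^2\ge\delta\lambda_1\|w\|^2$.

Let $w_1,\dots,w_k$ be an orthonormal basis of $W\cap V^\perp$, so that $k\ge\rho-\dim V$. By Bessel's inequality in $V^\perp$, the hypothesis, and the identity $g(\cdot,c_j)=S\Phi(c_j)$,

$$k\delta\lambda_1\le\int\sum_{i=1}^k\langle w_i,\Phi(x)\rangle^2d\mu(x)\le\int\operatorname{dist}(\Phi(x),V)^2d\mu(x)\le\tau\sum_{j=1}^N\|S\Phi(c_j)\|^2\le N\tau\lambda_1.$$

Thus $k\le N\tau/\delta$. □

Proposition 3.4 applies the lemma to the Taylor features of [7,9].

**Proposition 3.4.** *If $\mathcal X$ is covered by $N$ closed balls of radius $R$, then for every integer $p\ge0$,*

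$$\rho_\delta(G_\varepsilon^{\mathcal X})\le N\left[\binom{m+p}{m}+\frac{E_p(2R^2/\varepsilon)}{\delta}\right].$$

**Proof.** Let $H$ be the space of square-summable real sequences indexed by the multi-indices $\alpha\in\mathbb N_0^m$, and let

$$\Phi(x)=e^{-\|x\|^2}\Big(\sqrt{2^{|\alpha|}/\alpha!}\;x^\alpha\Big)_\alpha.\tag{3.1}$$

The multinomial theorem gives $\sum_{|\alpha|=k}2^kx^\alpha y^\alpha/\alpha!=(2\langle x,y\rangle)^k/k!$, so $\Phi$ is a feature map. Let $H_p$ be spanned by the $\binom{m+p}{m}$ coordinates with $|\alpha|\le p$. The same identity gives

$$\operatorname{dist}(\Phi(x-c),H_p)^2=g(x,c)^2\,E_p(2\|x-c\|^2).\tag{3.2}$$

For a fixed $c$, the correspondence $\Phi(x-c)\mapsto\Phi(x)$ preserves inner products, so it extends to a linear isometry on the closed span of $\Phi(\mathbb R^m)$. Extend it by zero on the orthogonal complement, and call the resulting contraction $U_c$. Then

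$$\operatorname{dist}(\Phi(x),U_cH_p)\le\operatorname{dist}(\Phi(x-c),H_p).$$

Let $c_1,\dots,c_N$ be the centers of the balls. By (3.2), Lemma 3.3 applies with $V=\sum_jU_{c_j}H_p$ and $\tau=E_p(2R^2)$. □

**Proof of Theorem 3.1.** Take an $(\ell,d)$-cover that attains $\mathrm r(\mathcal X)$, and let $n=\lfloor\kappa\ell\rfloor+1\ge2$. Cut each long side of each box into $\lfloor n/2\rfloor$ equal parts. A box yields $\lfloor n/2\rfloor^d\le h(\ell,d)/2$ cells, so there are at most $\mathrm r(\mathcal X)/2$ cells in total.

Since $\kappa\ell<n\le3\lfloor n/2\rfloor$, every side of every cell is shorter than $3/\kappa$. Each cell therefore lies in a ball of radius $R=3\sqrt m/(2\kappa)$, for which $2R^2=9\pi^2m/(8L)$. The theorem follows from Proposition 3.4. □

### 3.2. Optimality of the factor

On a small domain, the eigenvalues of a smooth kernel form groups that correspond to polynomial degrees [3]. We need a lower bound in which the degree grows as $\delta\to0$, and we obtain it by Lagrange interpolation.

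**Lemma 3.5.** *Let $0<s\le1$, let $n\ge1$ be an integer, and let $M$ consist of the $D=\binom{m+n}{m}$ points $x_\alpha=s\alpha/n$, where $\alpha\in\mathbb N_0^m$ and $|\alpha|\le n$. With $A=e(m+1)^2$, the eigenvalues of $G_1^M$ satisfy*

$$\lambda_1/\lambda_D\le e^2D^2A^{2n}s^{-2n}\,n!.$$

**Proof.** For $|\alpha|\le n$, consider the polynomial of degree $n$

$$P_\alpha(w)=\binom{n-n(w_1+\dots+w_m)}{n-|\alpha|}\prod_{i=1}^m\binom{nw_i}{\alpha_i}=\sum_{|\gamma|\le n}a_{\alpha\gamma}w^\gamma.$$

Clearly $P_\alpha(\alpha/n)=1$. If $\beta\in\mathbb N_0^m$, $|\beta|\le n$ and $P_\alpha(\beta/n)\ne0$, then $\beta_i\ge\alpha_i$ for all $i$ and $|\beta|\le|\alpha|$, so $\beta=\alpha$.

The polynomial $P_\alpha$ is a product of $n$ affine factors divided by $(n-|\alpha|)!\,\alpha!$. The absolute values of the coefficients of each factor sum to at most $(m+1)n$. The denominator is at least $n!/(m+1)^n$, by the multinomial theorem. Since $n^n/n!\le e^n$, we get $\sum_\gamma|a_{\alpha\gamma}|\le A^n$.

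Use the feature map (3.1). Let $f_\alpha\in H$ have the coordinates $a_{\alpha\gamma}s^{-|\gamma|}\sqrt{\gamma!/2^{|\gamma|}}$ for $|\gamma|\le n$, and zero otherwise. Then

$$\langle f_\alpha,\Phi(x)\rangle=e^{-\|x\|^2}P_\alpha(x/s),\qquad\|f_\alpha\|^2\le A^{2n}s^{-2n}n!.$$

For $v\in\mathbb R^D$, put $F=\sum_\beta v_\beta\Phi(x_\beta)$, so that $\|F\|^2=v^TG_1^Mv$. Since $\|x_\alpha\|\le1$,

$$e^{-2}v_\alpha^2\le\langle f_\alpha,F\rangle^2\le A^{2n}s^{-2n}n!\;v^TG_1^Mv.$$

Summing over $\alpha$ gives $1/\lambda_D\le e^2DA^{2n}s^{-2n}n!$. Also, $\lambda_1\le\operatorname{tr}G_1^M=D$. □

**Proof of Theorem 3.2.** Write $\Lambda=L/(2\ln L)$ and fix $0<\eta<1$. All implied constants may depend on $m$ and $\eta$.

For the upper bound, let $t=9\pi^2m/(8L)$ and $k=\lceil(1+\eta)\Lambda\rceil$. We have $E_{k-1}(t)\le e^tt^k/k!\le e^t(et/k)^k$ and $\ln k\sim\ln L$. Therefore,

$$\ln E_{k-1}(t)\le-k(\ln L+\ln k)+O(k)=-(1+\eta+o(1))L.$$

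Hence, for small $\delta$, the integer $p$ of Theorem 3.1 is less than $k$.

For the lower bound, apply Lemma 3.5 with $n=\lfloor(1-\eta)\Lambda\rfloor$ and $s=1/(2\kappa)=\pi/(4\sqrt L)$. The set $M\subset[0,s]^m$ lies in one $(1/\kappa,1)$-box, so $\mathrm r(M)=2$. Moreover,

$$\ln(\lambda_1/\lambda_D)\le n\ln L+n\ln n+O(n)\le(1-\eta+o(1))L.$$

Hence $\rho_\delta(G_1^M)=D$ for small $\delta$. Together with Theorem 3.1, these estimates give

$$\frac12\binom{m+n}{m}\le K^*(m,\delta)\le K(m,\delta)\le\frac12\left[\binom{m+k}{m}+1\right].$$

The left side is asymptotic to $(1-\eta)^m\Lambda^m/(2\,m!)$, and the right side to $(1+\eta)^m\Lambda^m/(2\,m!)$. Letting $\eta\to0$ completes the proof. □

## 4. Examples and discussion

### 4.1. Smooth measures and subadditivity

**Example 1** (*Closed curves with smooth densities*). The failure of (2.2) does not depend on atoms or on a boundary. Let $m\ge2$, and let $M$ be the dataset from Proposition 2.1 or from the proof of Theorem 3.2. It lies in the interior of a box with $h=2$. Choose a smooth simple closed curve $\mathcal M$ through $M$ inside this box. Then $\mathrm r(\mathcal M)=2$.

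The uniform measure on $M$ is a weak limit of probability measures with smooth positive densities on $\mathcal M$. The corresponding operators $S^*S=\int\Phi(x)\otimes\Phi(x)\,d\mu(x)$ converge in norm, because the integrand is norm-continuous on a compact set. The strict inequality $\lambda_{|M|}>\delta\lambda_1$ therefore holds for some smooth positive density, for which $\rho_\delta(G_\varepsilon^{\mathcal M})\ge|M|$. In particular, a factor that is valid for all closed curves in $\mathbb R^m$ must be asymptotically as large as $K(m,\delta)$.

**Example 2** (*Failure of subadditivity*). Lemma 3.7 of [5] asserts that $\rho_\delta(G_\varepsilon^{X\cup Y})\le\rho_\delta(G_\varepsilon^X)+\rho_\delta(G_\varepsilon^Y)$. Take $\varepsilon=1$, $X=\{s,s+1\}\subset\mathbb R$ and $Y=-X$. Put $u=e^{-1}$ and $\beta=e^{-4s^2}$. By symmetry, the eigenvalues of $G_1^{X\cup Y}$ are those of the two matrices $G_1^X\pm B$, where, as $s\to\infty$,

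$$G_1^X=\begin{pmatrix}1&u\\u&1\end{pmatrix},\qquad B=\big(g(x,-y)\big)_{x,y\in X}=\begin{pmatrix}\beta&0\\0&0\end{pmatrix}+o(\beta).$$

The eigenvectors of $G_1^X$ are $(1,\pm1)/\sqrt2$. First-order perturbation shows that the four eigenvalues are $1+u\pm\beta/2+o(\beta)$ and $1-u\pm\beta/2+o(\beta)$. Thus, for large $s$,

$$\frac{\lambda_3}{\lambda_1}=\frac{1-u}{1+u}+\frac{u\beta}{(1+u)^2}+o(\beta)>\frac{1-u}{1+u}.$$

At $\delta=\lambda_3/\lambda_1$, each of $X$ and $Y$ has numerical rank one, while their union has numerical rank at least three.

### 4.2. Covers by long and thin boxes

The datasets in Section 3.2 occupy small boxes and extend in all $m$ directions. Proposition 4.1 treats the opposite situation. There, the constant $\kappa$ of [5] gives a valid leading term and the ambient dimension plays no role. The proof combines Lemma 3.3 with a classical trace estimate for time-frequency limiting operators (cf. [10]).

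**Proposition 4.1.** *Let $C$ be an $(\ell,d)$-cover of $\mathcal X$. Suppose that the squared lengths of the short sides of each box sum to at most $\varepsilon\delta$, which is automatic when $d=m$. Then, for every $0<\theta<1$,*

$$\rho_\delta(G_\varepsilon^{\mathcal X})\le\#(C)\left[\frac{(\kappa\ell+2L/\pi)^d}{1-\theta}+\frac{6de^d}{\theta}\left\lceil\frac{\ell}{\sqrt\varepsilon}\right\rceil^d\right].$$

*In particular, if $d$ is fixed, $\delta\to0$ and $\ell/\sqrt{\varepsilon L}\to\infty$, then, uniformly in $m$, $C$ and $\mu$,*

$$\rho_\delta(G_\varepsilon^{\mathcal X})\le(1+o(1))\,\#(C)\,h(\ell,d).$$

**Proof.** Use the feature map $\Psi_m(x)=(4/\pi)^{m/4}e^{-2\|\cdot-x\|^2}\in L^2(\mathbb R^m)$. We first construct a subspace and a set of centers for one box. Rigid motions act isometrically on $L^2(\mathbb R^m)$, so we may take the box to be $[0,\ell]^d\times Q$, with $Q$ centered at the origin. Its points $x=(x',x'')$ satisfy $\|x''\|^2\le\delta/4$.

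On $L^2(\mathbb R^d)$, let $P$ be the orthogonal projection onto the functions supported in $[-\sqrt L/2,\ell+\sqrt L/2]^d$. Let $B$ be the orthogonal projection onto the functions with angular frequencies in $[-\pi\kappa,\pi\kappa]^d$. The operator $T=PBP$ satisfies $0\le T\le I$. By Plancherel's theorem, the convolution kernel of $B$ has squared $L^2$ norm $\kappa^d$, so

$$\operatorname{tr}T=\|BP\|_{\mathrm{HS}}^2=\kappa^d(\ell+\sqrt L)^d=(\kappa\ell+2L/\pi)^d.$$

Let $V'$ be spanned by the eigenvectors of $T$ with eigenvalues at least $1-\theta$. Then $\dim V'\le\operatorname{tr}T/(1-\theta)$.

Let $f=\Psi_d(x')$. The functions $|f|^2$ and $|\hat f|^2$, with the unitary Fourier transform, are normal densities with means $x'$ and $0$ and covariances $I/8$ and $2I$, respectively. A standard normal variable satisfies $\Pr(|Z|>z)\le e^{-z^2/2}$. Since $\pi\kappa=2\sqrt L$, a union bound over the coordinates gives $\|(I-P)f\|^2\le d\delta$ and $\|(I-B)f\|^2\le d\delta$. Consequently, $\|(I-B)Pf\|\le2\sqrt{d\delta}$, and

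$$\theta\operatorname{dist}(f,V')^2\le\langle(I-T)f,f\rangle=\|(I-P)f\|^2+\|(I-B)Pf\|^2\le5d\delta.$$

Since $\Psi_m(x)=f\otimes\Psi_{m-d}(x'')$, its squared distance from $V'\otimes\Psi_{m-d}(0)$ is

$$1-\big(1-\operatorname{dist}(f,V')^2\big)e^{-2\|x''\|^2}\le\frac{5d\delta}{\theta}+\frac\delta2\le\frac{6d\delta}{\theta}.$$

Divide $[0,\ell]^d\times\{0\}$ into $\lceil\ell\rceil^d$ equal cubes. For every $x$ in the box, one of their centers $c$ satisfies $\|x-c\|^2\le(d+\delta)/4\le d/2$, so $g(x,c)^2\ge e^{-d}$.

Now apply Lemma 3.3 to the sum of the subspaces of all the boxes and to all their centers, with $\tau=6de^d\delta/\theta$. This proves the first bound.

For the second bound, take $\theta=L^{-1/4}$. After division by $(\kappa\ell)^d\le h(\ell,d)$, the first term in the brackets tends to one and the second is $O(L^{1/4-d/2})$. □

### 4.3. Discussion

The single-box bound, in the form quoted in [5, Eq. (2.1)], allots $\lfloor\kappa q\rfloor+1$ significant eigenvalues to a side of length $q$. Proposition 2.1 uses only one box, so it disproves this bound as well.

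The term $\kappa q$ counts frequencies, which is appropriate for long sides, as Proposition 4.1 shows. The error lies in the additive term. A side of length comparable to $1/\kappa$ can carry about $L/(2\ln L)$ significant polynomial degrees, even when Definition 2.2 classifies it as short. This is why the correction involves the ambient dimension, and why Proposition 4.1 needs a stronger thinness assumption to remove it.

## 5. Conclusion

The inequality $\rho_\delta\le\mathrm r$ of [5] fails for every $\varepsilon>0$, $0<\delta<1$ and $m\ge1$. Its geometric principle remains valid: the Gaussian numerical rank is at most linear in the size of a cover, whatever the sampling. One counting lemma and the exponential series give $\rho_\delta\le K(m,\delta)\,\mathrm r$ for both datasets and manifolds, with an asymptotically optimal factor. For long and thin boxes, the same lemma gives the original bound up to $1+o(1)$.
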